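# Identifying the Logic of Selection in Sequential Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When several latent selection variables act on a sequence, it is usually assumed that the sequence must pass all of them. Yet a composer may keep a draft that meets two goals out of three. We ask whether the rule combining the criteria can be recovered from the sequences that were kept. We prove three nonparametric results, for continuous variables whose other dependencies factorize locally and for criteria that are nondegenerate. First, under any rule, the variables inspected by each non-conjunctive criterion are identifiable. Second, if no local factor covers a criterion, the distribution before selection is identifiable unless the rule satisfies an explicit linear identity. Third, among monotone Boolean rules with no mandatory criterion, this exception never occurs. The rule itself, each sequence's probability of being kept, and even the fraction of sequences that were discarded are then identifiable. No rejected sequence, external sample or known causal graph is needed.

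## 1 Introduction

A sequence often reaches a dataset only because it passed a test. A composer discards most drafts, and a study enrolls only some shopping histories. Zheng et al. (2024) model such tests by latent selection variables, each a common effect of a few positions in the sequence. They study how to tell the resulting selection pairs from direct relations and confounded pairs. In their model a sequence is observed when every criterion is met. They remark that the criteria can be merged by a logical AND into a higher-level selection variable, and suggest that this may help uncover a hierarchy of goals.

Can such a hierarchy actually be uncovered? If all its gates are ANDs it cannot, since regrouping a conjunction changes nothing. But goals are often alternatives: an ending may echo either the opening or the climax. Such rules appear to make the problem harder. The selection probability no longer factorizes over the criteria, so the conditional independences that locate them are lost. We show that this same failure to factorize separates selection from everything else in the data.

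Previous research gives little reason to expect this. Conditional independence determines only an equivalence class of ancestral graphs (Spirtes et al., 1995), and a graph alone does not allow recovery of the distribution of a cause of selection (Bareinboim et al., 2014). Further constraints and equivalences are studied by Armen & Evans (2018) and Carey et al. (2025). Positive results use known marginal constraints on discrete variables (Evans & Didelez, 2015), or restricted functional and distributional forms (Zhang et al., 2016; Dai et al., 2025; Qiu et al., 2026). Kong et al. (2025) identify continuous selection hierarchies, using an invertible map to the data and an observed top-level variable that varies. Boolean combinations of unobserved decisions appear in Poirier (1980) and Braumoeller (2003), with a known rule, parametric links and both outcomes observed. The fraction of units retained is not nonparametrically identifiable in general presence-only data (Ward et al., 2009). Capture–recapture methods estimate it under an OR rule, but observe which criteria each unit met (Huggins, 1989).

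In this paper, the criteria, their outcomes, the rule and the causal graph are all unknown. We first identify the criteria under an arbitrary rule (Theorem 1). We then identify the sub-goals and characterize when selection can be undone (Theorem 2). For monotone rules, we identify the rule and the absolute selection probability (Theorem 3). To our knowledge, these are the first results that identify a selection rule and its acceptance rate nonparametrically from the retained data alone.

## 2 Preliminaries

The sequence $\mathbf X=(X_1,\dots,X_N)$ takes values in a product $\mathcal X$ of open intervals. It is drawn from a positive continuous *base density* $b$. The base may contain all three types of dependence in Zheng et al. (2024): direct relations, latent confounders and ordinary selection variables.

A hierarchy then decides whether the sequence is kept. Its *criteria* form a family $E$, possibly empty, of subsets of $\{1,\dots,N\}$ of size at least two. Criteria of size two are selection pairs. Given $\mathbf X=x$, the latent binary variables $(S_e)_{e\in E}$ are independent, with continuous passing probabilities
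$$P(S_e=1\mid x)=w_e(x_e)\in(0,1).$$
If their values are $s$, the sequence is kept with probability $f(s)$. The *rule* $f:\{0,1\}^E\to[0,1]$ is not identically zero and depends on each of its arguments. It can represent any network of noisy gates above the criteria. Let
$$F(W)=\sum_{s}f(s)\prod_{e\in E}W_e^{s_e}(1-W_e)^{1-s_e}.$$
The *selection probability*, the *acceptance rate* and the observed density are
$$\pi(x)=F(w(x))>0,\qquad \alpha=\int b\,\pi,\qquad p=\frac{b\,\pi}{\alpha}.$$

A feature of the model $(b,E,w,f)$ is *identifiable* under given conditions if any two models that satisfy them and have the same $p$ share that feature.

**Definition 1** (Block). Each $W_e$ has degree one in $F$, so it occurs in exactly one irreducible factor of $F$ over $\mathbb R$. The criteria of one such factor form a *block*. A criterion that is a block by itself is *conjunctive*.

A conjunctive criterion multiplies $\pi$ by a function of $x_e$. It is thus an ordinary selection variable, and we count it as part of the base. For a monotone Boolean rule, a criterion is conjunctive exactly when it is *mandatory*, that is, when $f(s)=0$ whenever $s_e=0$.

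**Definition 2** (Sub-goal). A set $M\subseteq E$ is a *sub-goal* if $F=H_0(W_{E\setminus M})+H_1(W_{E\setminus M})\,G(W_M)$ for some polynomials $H_0,H_1,G$.

In a tree of binary gates, the criteria below any gate form a sub-goal. This is the polynomial form of the modules of reliability theory (Birnbaum & Esary, 1965).

We also need a counterpart of faithfulness. A *box* is a product of nonempty open subsets of the coordinate intervals. A function *omits* a coordinate if it does not depend on it. On a given box, let $\mathcal R_e$ be the ring generated by the continuous functions of $x_e$ that omit at least one coordinate of $e$. For a pair, $\mathcal R_e$ consists of the finite-rank functions $\sum_k g_k(x_i)h_k(x_j)$.

**Definition 3** (Nondegeneracy). The function $w_e$ is *nondegenerate* if, on every box, a polynomial identity $\sum_k a_kw_e^k\equiv0$ with $a_k\in\mathcal R_e$ forces every $a_k\equiv0$.

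**Proposition 1.** *The following are nondegenerate:*

1. *every probit pair $\Phi(\beta_0+\beta_1x_i+\beta_2x_j)$ with $\beta_1\beta_2\neq0$, where $\Phi$ is the standard normal distribution function;*
2. *almost every sample path of a continuous random function of $x_e$ whose values at any finite set of distinct points have a joint density.*

The proof is in Appendix A.1. The first case is what one obtains by thresholding a linear Gaussian selection variable. The second is a sense in which nondegeneracy is typical.

## 3 Identifiability of the Selection Hierarchy

Suppose eight bars of music follow an unknown first-order Markov chain. A draft is kept if it passes at least two of three unknown tests, on the pairs $\{1,5\}$, $\{1,8\}$ and $\{5,8\}$. Do the surviving drafts reveal the pairs, the majority rule and the fraction thrown away?

We answer in three steps (Sections 3.1–3.3). We then show what fails without our conditions (Section 3.4) and give an explicit formula for the OR rule (Section 3.5).

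### 3.1 Identifiability of the Criteria

Fix a family of *local* subsets of $\{1,\dots,N\}$ that contains the singletons and is closed under taking subsets. The main example is all sets of size at most $d$, which uses no knowledge of the graph.

**Condition 1.**

1. The base $b$ is a product of positive continuous factors, each a function of a local set of variables.
2. No criterion contains another. Every block has at least two criteria, and their union is not local.
3. Every $w_e$ is nondegenerate.

Call a function *$e$-simple* if, for each fixed value of the coordinates outside $e$, it is a quotient of two elements of $\mathcal R_e$ with a nowhere vanishing denominator. Fix $\bar x\in\mathcal X$, and let $x^K$ be $x$ with the coordinates in $K$ replaced by those of $\bar x$. Define the observable cross-ratios
$$\chi_U(x)=\prod_{K\subseteq U}p(x^K)^{(-1)^{|K|}}.$$

**Theorem 1.** *Under Condition 1, $E$ is identifiable. It consists of the inclusion-maximal sets $e$, $|e|\ge2$, for which some $\chi_U$ with $U$ non-local is not $e$-simple.*

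**Proof (Intuition and Sketch).** Cross-ratios are the interaction terms familiar from the Hammersley–Clifford theorem (Besag, 1974). A non-local one cancels the base. The work lies in showing that it does not also cancel $w_e$. As a function of $W_e$, the polynomial $F$ has one root, and irreducibility makes that root depend on every other criterion in the block. The factors of $\chi_U$ therefore cannot pair off. Appendix A.2 gives the full argument.

**Discussion on Assumptions.** A causal model has one factor for each group of variables linked by confounders, together with its parents (Tian & Pearl, 2002), and one for each ordinary selection variable. Condition 1.1 bounds the size of these sets. This factorization is all we assume about $b$, and our non-identifiability statements refer to the same class. Linear Gaussian models and first-order Markov chains have $d=2$. For them, Condition 1.2 is automatic for non-conjunctive selection pairs.

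**Implications.** The pairs may overlap in any pattern, and may coincide with direct relations or confounded pairs. Since $E=\emptyset$ is allowed, the theorem also detects whether a non-conjunctive hierarchy is present at all.

### 3.2 Identifiability Under Arbitrary Rules

To undo the selection, we need one more condition.

**Condition 2.** The factors in Condition 1.1 can be chosen so that each omits a coordinate of every criterion.

A *recalibration* is a map $A(W)=(\lambda_eW_e+\mu_e)_{e\in E}$ with real coefficients and all $\lambda_e\ne0$. Call a position $i$ *scalable* if there are real constants $a_e,c_e$ with
$$F=\sum_{e\ni i}(a_eW_e+c_e)\,\partial_eF.\tag{1}$$
This is a linear system that involves only $E$ and $f$.

**Theorem 2.** *Under Conditions 1 and 2:*

1. *$F$ is identifiable up to a recalibration and a positive factor. In particular, all blocks and sub-goals are identifiable.*
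2. *If no position is scalable, $b$ is identifiable.*
3. *If some position is scalable and the $w_e$ are bounded away from $0$ and $1$, then $b$ is not identifiable, even when $E$ and $f$ are known.*

**Proof (Intuition and Sketch).** Take two models with the same $p$. Nondegeneracy turns the equality of their densities into a polynomial identity $F'\circ A_x=\rho(x)F$ at a dense set of points. Here $A_x$ is a recalibration and $\rho=\pi'/\pi$. If $\rho$ changes with $x_i$, then $F$ has a scaling symmetry acting only on the criteria that contain $i$. The logarithm of that symmetry gives (1). Appendix A.3 has the details.

**Discussion on Assumptions.** For a selection pair, Condition 2 says that its two variables do not already interact in the base. Suppose, for instance, that $b$ is any autoregressive model of order $\ell$ and every pair is more than $\ell$ steps apart. Condition 2 then holds, with the subsets of windows of $\ell+1$ consecutive positions as local sets.

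**Implications.** If the criteria are disjoint, (1) would make one of them conjunctive. Selection can then be undone for *every* rule satisfying the conditions, however noisy or non-monotone. With overlapping criteria there are exceptions. Testing one of two pairs at random gives $F=(W_{\{1,5\}}+W_{\{5,8\}})/2$, for which position $5$ is scalable.

### 3.3 Identifiability Under Monotone Rules

A rule is *monotone Boolean* if it takes values in $\{0,1\}$ and passing an additional criterion never causes rejection. This covers all hierarchies of AND, OR and quota gates, including those that reuse a criterion in several sub-goals.

**Theorem 3.** *Among models with monotone Boolean rules that satisfy Conditions 1 and 2, the criteria $E$, the rule $f$, the selection probability $\pi$, the base $b$ and the acceptance rate $\alpha$ are all identifiable.*

**Proof (Intuition and Sketch).** We use the duality between path sets and cut sets (Edmonds & Fulkerson, 1970). A set of criteria whose failure forces rejection gives an affine subspace on which $F=0$. A set whose success forces acceptance under the other rule gives one on which $F'\circ A=1$. These subspaces cannot meet, so the two sets must intersect. This forces $f=f'$. Next, when all criteria are passed, no single one is decisive. This excludes every scaling symmetry of $F$ and fixes the absolute level of $\pi$. See Appendix A.4.

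**Discussion on Assumptions.** Mandatory criteria belong to the base, so $\alpha$ is the acceptance rate among sequences that pass them. If there are none, $b$ is the unselected population and $1-\alpha$ is the total fraction discarded. The $w_e$ need not approach $0$ or $1$ anywhere, and nothing is assumed analytic. The result therefore does not rest on extrapolation.

**Implications.** In the eight-bar example with nondegenerate tests, all three answers are yes. In general,
$$\alpha^{-1}=\mathbb E_p[1/\pi(\mathbf X)],\qquad b=\alpha\,p/\pi .$$
Any causal relation or effect that is identifiable from $b$ is thus identifiable from $p$, even if selection has destroyed the conditional independences that reveal it.

### 3.4 Alternative Representations of the Hierarchy

The following ambiguities explain the scope of the theorems.

**Conjunctions.** Multiplying a mandatory $w_e$ by a constant in $(0,1)$ changes the overall acceptance rate and leaves $p$ unchanged. So one mandatory criterion already makes the overall rate unidentifiable.

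**Local blocks.** If the union of a block is local, its factor can be moved into the base. Theorem 1 cannot extend to such blocks.

**Non-monotone rules.** OR gives $\pi=1-\prod_e(1-w_e)$. The parity rule with passing probabilities $w_e/2$ gives exactly half of this, as in the random-parity trick of Razborov (1987). Both produce the same $p$, so Theorem 3 needs monotonicity.

**Covered pairs.** Take $d=2$ and the OR of two disjoint pairs $e,g$, with $w_g\ge2\epsilon>0$. Write $u=1-w$, and set $u_e'=u_e/(1+\epsilon u_e)$ and $u_g'=u_g+\epsilon$. Then
$$1-u_e'u_g'=\frac{1-u_eu_g}{1+\epsilon u_e}.$$
The base $b'\propto b\,(1+\epsilon u_e)$ gives the same $p$, and Condition 1 is preserved. So Condition 2 cannot be dropped from Theorems 2 and 3.

The individual $w_e$ need not be identifiable even under Theorem 3, since OR depends only on $\prod_e(1-w_e)$.

### 3.5 Identification in Closed Form

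For OR, three suitably separated positions give the selection probability directly, without Condition 2 or nondegeneracy.

**Proposition 2.** *Let $f$ be OR, and let the $w_e$ and the factors of $b$ be three times continuously differentiable. Suppose no two of the positions $i,j,k$ share a criterion or a factor. Write $L=\log p$, with subscripts for partial derivatives. Wherever $L_{ij}L_{ik}L_{jk}\neq0$, the rejection probability $r=1-\pi$ is the unique solution in $(0,1)$ of*
$$\frac{(1+r)^2}{r}=-\frac{L_{ijk}^2}{L_{ij}L_{ik}L_{jk}}.$$

*Proof.* We have $r=\prod_e(1-w_e)$. The mixed derivatives of $\log b$ and $\log r$ in any two of the three positions vanish. With $a_i=\partial_i\log r$, differentiating $\log(1-r)$ gives
$$L_{ij}=-\frac{r}{(1-r)^2}\,a_ia_j,\qquad L_{ijk}=-\frac{r(1+r)}{(1-r)^3}\,a_ia_ja_k,$$
and similarly for $L_{ik}$ and $L_{jk}$. The formula follows, and its left side is strictly decreasing on $(0,1)$. ∎

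The calculation parallels the three-view solution of a binary latent class model (Pearl & Tarsi, 1986), with the rejected sequences acting as a class of negative weight.

## 4 Conclusion

A hierarchy made only of conjunctions leaves no trace of its grouping or of how much it discarded. Other hierarchies do. Under our conditions, the retained sequences determine the criteria and sub-goals of any rule. For monotone rules, they also determine the rule, the base distribution and the acceptance rate.

These are population-level results, and we give no finite-sample estimator or experiments. The theorems do not cover finite alphabets, deterministic criteria, or degenerate criteria such as a logistic function of a linear index. It remains open exactly which rules allow Condition 2 to be removed.

## A Proofs

### A.1 Proof of Proposition 1

We first give a sufficient condition, by a counting argument in the style of Hilbert's argument on superpositions. Suppose every box contains, for every $n$, a grid with $n$ values per coordinate on which the $n^{|e|}$ values of $w_e$ are algebraically independent over $\mathbb Q$. We claim that $w_e$ is nondegenerate.

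Suppose $\sum_ka_kw_e^k\equiv0$ on a box, with some $a_k\not\equiv0$. Shrink the box until that coefficient vanishes nowhere. The coefficients are integer polynomials in a fixed number $m$ of functions that each omit a coordinate. On the grid these functions take at most $mn^{|e|-1}$ values, and every value of $w_e$ is algebraic over the field they generate. Thus $n^{|e|}\le mn^{|e|-1}$, which fails for $n>m$.

*Part 2.* There are countably many nonzero rational polynomials, and each has a zero set of measure zero. Hence the values of the path at all rational points are almost surely algebraically independent.

*Part 1.* The grid values are $\Phi(u_r+v_s)$, where $(u,v)$ ranges over a nonempty open subset of $\mathbb R^{2n}$. A nonzero analytic function vanishes only on a null set. It therefore suffices to show that no nonzero polynomial in these $n^2$ functions vanishes on all of $\mathbb R^{2n}$.

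Choose negative, algebraically independent numbers $u_r,v_s$. The numbers $(u_r+v_s)^2$ are linearly independent over $\mathbb Q$, because $u_rv_s$ occurs in only one of them. As $t\to\infty$,
$$\log\Phi\big(t(u_r+v_s)\big)\sim-t^2(u_r+v_s)^2/2 .$$
Distinct monomials therefore have distinct exponential rates along this ray. In any nonzero polynomial one monomial dominates, so the polynomial is nonzero for large $t$. ∎

### A.2 Proof of Theorem 1

The $e$-simple functions form a ring that is closed under division by its nowhere vanishing elements. This ring contains every continuous function that omits a coordinate of $e$. In particular, it contains $w_g$ whenever $e\not\subseteq g$. By fixing the coordinates outside $e$ and clearing denominators, Definition 3 extends to $e$-simple coefficients.

**Lemma 1.** *Let $E$ be a family of sets, none containing another, with nondegenerate $w_e$. Let $H(x,W)$ be a polynomial in $W$ whose coefficients are $e$-simple on a box for every $e\in E$. If $H(x,w(x))\equiv0$ on the box, then all coefficients of $H$ vanish there.*

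*Proof.* Use induction on $|E|$, the empty case being trivial. Pick $e\in E$ and write $H=\sum_kH_k(x,W_{E\setminus\{e\}})W_e^k$. Each $H_k(x,w(x))$ is $e$-simple, so it vanishes by nondegeneracy. Apply the induction hypothesis to each $H_k$. ∎

Let $U$ be non-local. Each factor of $b$ omits a coordinate of $U$ and so cancels from $\chi_U$, as does $\alpha$. Hence
$$\chi_U(x)=\prod_{K\subseteq U}\pi(x^K)^{(-1)^{|K|}}.\tag{2}$$
If $e$ is contained in no criterion, every $\pi(x^K)$ is positive and $e$-simple, and therefore so is $\chi_U$. Since no criterion contains another, it remains to show that each $e\in E$ has a non-local $U$ for which $\chi_U$ is not $e$-simple.

Let $C$ be the block of $e$, let $U$ be the union of its criteria, and put $J=U\setminus e$. By Condition 1.2, $U$ is non-local and $J\ne\emptyset$. Suppose that $\chi_U$ is $e$-simple.

**Step 1: two roots coincide at every point.** The factors of (2) with $K\cap e\neq\emptyset$ omit a coordinate of $e$. Therefore
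$$R(x)=\prod_{K\subseteq J}\pi(x^K)^{(-1)^{|K|}}$$
is positive and $e$-simple. Write $F=P+QW_e$, where $P$ and $Q\neq0$ do not involve $W_e$. For $K\subseteq J$, put $P_K=P(w(x^K))$ and $Q_K=Q(w(x^K))$. These functions are $e$-simple, and $\pi(x^K)=P_K+Q_Kw_e(x_e)$. By nondegeneracy, at every $x$,
$$\prod_{K\subseteq J,\ |K|\text{ even}}(P_K+Q_Kt)=R\prod_{K\subseteq J,\ |K|\text{ odd}}(P_K+Q_Kt)$$
as polynomials in $t$. Both products have $2^{|J|-1}$ factors, so the identity persists with each factor replaced by $P_Ks+Q_Kt$. Setting $(s,t)=(Q_\emptyset,-P_\emptyset)$ gives
$$\prod_{K\subseteq J,\ |K|\text{ odd}}(P_KQ_\emptyset-Q_KP_\emptyset)\equiv0.\tag{3}$$

**Step 2: the coincidence is a polynomial identity.** Let $W^K$ be obtained from $W$ by substituting $w_g(x^K)$ for $W_g$ whenever $g\cap K\ne\emptyset$. Put
$$D_K(x,W)=P(W^K)Q(W)-Q(W^K)P(W).$$
Each substituted function depends only on $g\setminus K$. This is a proper subset of a criterion, so it contains no criterion. The coefficients of $D_K$ are therefore $h$-simple for every $h\in E$.

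By (3) and Lemma 1, $\prod_{|K|\text{ odd}}D_K(x,W)$ is the zero polynomial at every $x$. Fix $x$. Then $D_K(x,\cdot)=0$ for some nonempty $K\subseteq J$. If $Q(W^K)$ were the zero polynomial, so would be $P(W^K)$, contradicting $\pi(x^K)>0$. Thus
$$P(W)/Q(W)=P(W^K)/Q(W^K),$$
and $P/Q$ does not depend on $W_g$ for any $g$ that meets $K$.

**Step 3: this contradicts irreducibility.** Write the irreducible factor of the block as $P_C+Q_CW_e$. The polynomials $P_C$ and $Q_C$ are coprime, and $P/Q=P_C/Q_C$. Every $W_g$ with $g\in C\setminus\{e\}$ occurs in $P_C$ or $Q_C$, so $P/Q$ depends on it. Since $\emptyset\ne K\subseteq U\setminus e$, some such $g$ meets $K$. This contradicts Step 2. ∎

### A.3 Proof of Theorem 2

Let $(b,E,w,f)$ and $(b',E',w',f')$ satisfy Conditions 1 and 2 and have the same $p$. By Theorem 1, $E=E'$. Put
$$\rho=\frac{\pi'}{\pi}=\frac{\alpha' b}{\alpha b'}.$$
By Condition 2, $\rho$ is $e$-simple for every $e\in E$.

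Let $\Omega$ be the set of $x$ at which all $\partial_eF(w(x))$ and $\partial_eF'(w'(x))$ are nonzero. By Lemma 1, none of these continuous functions vanishes identically on a box. So $\Omega$ is open and dense.

**Lemma 2.** *On every box contained in $\Omega$ there are recalibrations $A_x$, whose $e$-th coordinate map depends on $x$ only through $x_e$, such that*
$$F'\circ A_x=\rho(x)\,F\tag{4}$$
*as polynomials, for every $x$ in the box.*

*Proof.* Fix $e$, and write $F=P+QW_e$ and $F'=P'+Q'W_e$. Evaluate $P,Q$ at $w(x)$ and $P',Q'$ at $w'(x)$. The equation $\pi'=\rho\pi$ becomes
$$w_e'=\lambda_ew_e+\mu_e,\qquad \lambda_e=\frac{\rho Q}{Q'}\neq0,\qquad \mu_e=\frac{\rho P-P'}{Q'}.$$
Both $\lambda_e$ and $\mu_e$ are continuous and $e$-simple. Take two values $z,\tilde z$ of the coordinates outside $e$. Since $w_e$ and $w_e'$ do not depend on these coordinates,
$$\big(\lambda_e(x_e,z)-\lambda_e(x_e,\tilde z)\big)\,w_e(x_e)+\mu_e(x_e,z)-\mu_e(x_e,\tilde z)\equiv0 .$$
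By nondegeneracy, $\lambda_e$ and $\mu_e$ depend only on $x_e$. They are therefore also $g$-simple for every other criterion $g$.

The polynomial $F'\big((\lambda_eW_e+\mu_e)_{e\in E}\big)-\rho F(W)$ now satisfies the hypotheses of Lemma 1, which gives (4). ∎

**Lemma 3.** *Let $T\subseteq E$, and let $A$ be a recalibration that is the identity on the coordinates outside $T$. If $F\circ A=\gamma F$ with $\gamma>0$ and $\gamma\ne1$, then*
$$F=\sum_{e\in T}(a_eW_e+c_e)\,\partial_eF$$
*for some real $a_e,c_e$.*

*Proof.* Replacing $(A,\gamma)$ by $(A^2,\gamma^2)$, we may assume that all slopes of $A$ are positive. Then $A$ is the time-one flow of a real vector field $\xi=\sum_{e\in T}(a_eW_e+c_e)\partial_e$.

Consider the finite-dimensional space of polynomials of degree at most one in each variable. On it, $\exp(\xi)G=G\circ A$. In the monomial basis ordered by degree, $\xi$ is triangular with real diagonal. Hence $\xi$ is the principal matrix logarithm of $\exp(\xi)$. Since $\exp(\xi)F=\gamma F$, it follows that $\xi F=(\log\gamma)F$. Divide by $\log\gamma$. ∎

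*Part 1.* Apply (4) at any point of $\Omega$. Recalibration and scaling preserve the variable sets of the irreducible factors, as well as the decompositions in Definition 2.

*Part 2.* Suppose $b\ne b'$. Both are densities, so $\rho$ is not constant. Then $\rho(x)\neq\rho(\tilde x)$ for two points that differ in a single coordinate $i$.

This inequality is an open condition on $(x_{-i},x_i,\tilde x_i)$, and membership of both points in $\Omega$ is an open dense condition. We may thus assume $x,\tilde x\in\Omega$. Some box inside $\Omega$ contains both points: take small intervals in the other coordinates, and a union of two small intervals in coordinate $i$.

By Lemma 2, $A=A_x^{-1}\circ A_{\tilde x}$ is the identity on all criteria that do not contain $i$, and
$$F\circ A=\frac{\rho(\tilde x)}{\rho(x)}\,F .$$
By Lemma 3, position $i$ is scalable.

*Part 3.* Let $B_t$ be the flow of the vector field $\sum_{e\ni i}(a_eW_e+c_e)\partial_e$ in (1). Each $B_t$ is a recalibration acting only on the criteria that contain $i$, and $F\circ B_t=\exp(t)F$. Choose a nonconstant continuous function $\tau(x_i)$ with small supremum norm, and put
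$$w'(x)=B_{\tau(x_i)}(w(x)),\qquad b'(x)\propto b(x)\exp(-\tau(x_i)).$$
Each $w'_e$ depends only on $x_e$ and takes values in $(0,1)$. It is nondegenerate, because it is obtained from $w_e$ by an invertible affine substitution with coefficients in $\mathcal R_e$. The new factor of $b'$ involves a single variable, so Conditions 1 and 2 still hold. Finally $b'\pi'\propto b\pi$, while $b'\neq b$. ∎

### A.4 Proof of Theorem 3

Keep the notation of Appendix A.3, with both rules monotone Boolean. Fix $x\in\Omega$ and write $A=A_x$, with coordinate maps $A_e$.

**The rules agree.** Suppose $f(s)=0$ and $f'(s)=1$ for some $s\in\{0,1\}^E$. By monotonicity, $f$ equals $0$ at every Boolean point below $s$, and $f'$ equals $1$ at every Boolean point above $s$. A polynomial of degree at most one in each variable is determined by its Boolean values. Hence, for all real $W$:

- $F(W)=0$ if $W_e=0$ for every $e$ with $s_e=0$;
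- $F'(W)=1$ if $W_e=1$ for every $e$ with $s_e=1$.

Choose $W_e=0$ where $s_e=0$, and $W_e=A_e^{-1}(1)$ where $s_e=1$. Then (4) gives
$$1=F'(A(W))=\rho(x)F(W)=0,$$
a contradiction. Exchanging the two models excludes $f(s)=1$ and $f'(s)=0$. Thus $f=f'$.

**The selection probabilities agree.** Now (4) reads $F\circ A=\rho(x)F$. Let $\mathbf 1$ be the all-ones vector. Since $f$ is monotone and not identically zero, $F(\mathbf 1)=1$.

If failing a single criterion $e$ caused rejection, monotonicity would make $W_e$ a factor of $F$, contrary to Condition 1.2. So $\partial_eF(\mathbf 1)=0$ for every $e$. The identity in Lemma 3 with $T=E$ would then read $1=0$ at $\mathbf 1$. Therefore $\rho(x)=1$.

This holds for every $x$ in the dense set $\Omega$, so $\pi=\pi'$ by continuity. Finally, $\alpha^{-1}=\int p/\pi$ and $b=\alpha p/\pi$ give $\alpha=\alpha'$ and $b=b'$. ∎
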